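# Near-logarithmic approximation of tumor phylogenies from noisy, incomplete genotype matrices when detection sensitivity is bounded below

Claude

*Autonomous unpublished manuscript*

## Abstract

A tumor phylogeny can be inferred from single-cell data by correcting a genotype matrix to a conflict-free one at minimum cost. With arbitrary missing entries, this problem has no polylogarithmic approximation under a standard complexity assumption. We show that a lower bound on detection sensitivity removes this obstacle. Consider $n$ cells and $m$ mutations, put $M=n+2m$, and fix an integer $K\ge1$. We give a randomized algorithm, running in expected polynomial time, that returns a conflict-free matrix. Its cost is within a factor $O(K\log M\,\log(K\log M))$ of the cost of every conflict-free matrix in which each called mutation has at most $K$ times as many carriers as calls. The errors, the pattern of missing entries, and the cost ratio between false positives and false negatives are arbitrary. Entry-specific costs are allowed if calls are counted by weight. Without missing entries no sensitivity condition is needed, and we obtain an $O(\log M\log\log M)$-approximation for every cost ratio.

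## 1 Introduction

Under the infinite sites assumption, the sets of cells that carry two mutations are nested or disjoint. A binary matrix with this property is called *conflict-free*, and it determines a tree of tumor progression [1]. Single-cell data violate the property because of false positives and false negatives, and many entries are missing. SCITE [2], SPhyR [3], PhISCS [4] and ScisTree [5] search for a most likely correction, using either heuristics or solvers with exponential worst-case running time.

Kızılkale et al. [6] introduced HUNTRESS, a polynomial-time method that repeatedly removes a top mutation and splits the rest into connected components. Their guarantee requires a complete matrix without false positives. Their probabilistic analysis also requires a false negative rate below $\varphi/2e$, where $\varphi$ is the smallest subclone frequency. The general version of HUNTRESS accepts all three kinds of noise and scores solutions by a weighted number of flips, but it has no guarantee.

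There is a known obstacle to such a guarantee. Minimizing flips is NP-hard on complete matrices, and approximation algorithms were given for special cases [7]. With missing entries, one can decide in polynomial time whether zero flips suffice [8]. However, Böcker et al. [9] gave an approximation-preserving reduction from Minimum Rooted Triplet Inconsistency. That problem cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms [10].

The closest positive results concern narrower problems. Complete matrices with two calls per mutation and no false positives correspond to Dasgupta's clustering cost [11], which has an $O(\sqrt{\log n})$-approximation [12]. Weighted ultrametric fitting with minimum disagreements has an $O(\log n\log\log n)$-approximation [13], but there the input specifies the level of the hierarchy at which each constraint applies.

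In the hard instances, a mutation is called in two cells but may be placed above almost all cells at no cost. Sequencing normally detects a mutation in an appreciable fraction of its carriers. We prove that this property alone permits a near-logarithmic approximation. We know of no previously published polylogarithmic guarantee for arbitrary cost ratios, even on complete matrices.

## 2 Results

Let $V$ be the set of $n\ge2$ cells, and let $S_j\subseteq V$ be the set of cells in which mutation $j\in\{1,\dots,m\}$ is called. We identify column $j$ of a binary matrix $Y$ with a set $Y_j\subseteq V$. Each entry has a rational cost $c_{jv}\ge0$, and

$$\operatorname{cost}(Y)=\sum_j\ \sum_{v\in Y_j\triangle S_j}c_{jv}.$$

A missing entry has $v\notin S_j$ and $c_{jv}=0$. With independent errors, take $S_j$ to be the entries that favor presence and $c_{jv}$ to be the absolute log-likelihood ratio. Then $\operatorname{cost}(Y)$ is the loss in log-likelihood relative to the entrywise best matrix.

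Costs are *uniform* if every observed 0 costs $a>0$ and every 1 costs $b>0$. This is the objective of HUNTRESS.

The *weight* of a subset of $S_j$ is the sum of its costs. Let $W_j$ be the weight of $S_j$. A mutation with $W_j=0$ receives $Y_j=\emptyset$ at no cost and is ignored from now on. For the others, define

$$\sigma_j=\frac{W_j}{\max_{v\in S_j}c_{jv}},\qquad \mu_j=\max_{v\notin S_j}c_{jv},$$

with $\mu_j=0$ if $S_j=V$. Thus $\sigma_j$ is a weighted number of calls, and it equals $|S_j|$ for uniform costs. Finally, put

$$\operatorname{cost}_K(G)=\operatorname{cost}(G)+\sum_j\mu_j\,\bigl(|G_j|-K\sigma_j\bigr)_+ .$$

Throughout, $M=n+2m$ and $\log$ has base 2.

**Theorem 1.** *There is a randomized algorithm with expected polynomial running time that, given the input and an integer $K\ge1$, always returns a conflict-free matrix $Y$ such that*

$$\operatorname{cost}(Y)\le O\bigl(K\log M\,\log(K\log M)\bigr)\cdot\operatorname{cost}_K(G)$$

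*for every conflict-free $G$. In particular, the bound holds with $\operatorname{cost}(G)$ on the right whenever $|G_j|\le K\sigma_j$ for all $j$.*

For uniform costs, the true genotype matrix meets the last condition if each mutation is called in at least a fraction $1/K$ of its carriers. Nothing is assumed about the tree, the subclone frequencies, or the positions of errors and missing entries.

When missing entries are not too numerous, the guarantee holds against the unrestricted optimum.

**Corollary 1.** *Suppose costs are uniform and each column $j$ has at most $(K-1)|S_j|$ missing entries. Then the minimum cost can be approximated within $O(K\log M\log(K\log M))$ in expected polynomial time, independently of $b/a$. The same holds when only $0\to1$ flips, or only $1\to0$ flips, are allowed. For complete matrices the ratio is $O(\log M\log\log M)$.*

Theorem 1 also gives a recovery guarantee under adversarial errors.

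**Corollary 2.** *Let $G$ be any conflict-free matrix. Suppose each entry is observed independently with known probability $q>0$, after which an adversary flips at most $t$ observed entries. With $a=b=1$ and $K=\lceil2/q\rceil$, the expected number of entries, observed or not, in which $Y$ differs from $G$ is*

$$O\Bigl(q^{-3}(t+m)\log M\,\log(q^{-1}\log M)+q^{-1}(n+m)\log(m+1)\Bigr).$$

Simple reductions and known hardness results limit how far Theorem 1 can be improved.

**Proposition 1.** *The following problems have approximation-preserving reductions to cost minimization.*

1. *Minimum Feedback Arc Set reduces to unit-cost instances that satisfy the hypothesis of Corollary 1 with $K=2$.*
2. *Minimum Rooted Triplet Inconsistency reduces to unit-cost instances, on which $\operatorname{cost}_n=\operatorname{cost}$.*
3. *Dasgupta's problem on unweighted graphs reduces to complete matrices with only $0\to1$ flips allowed.*

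For constant $K$, Theorem 1 therefore extends the classical $O(\log n\log\log n)$ bound for feedback arc sets [14, 15]. A constant ratio is NP-hard under the Unique Games Conjecture, by part 1 and [16]. It is also NP-hard under the Small-Set Expansion Hypothesis, by part 3 and [12, Theorem 3.4].

By part 2 and [10], the dependence on $K$ cannot be polylogarithmic unless NP has randomized quasi-polynomial-time algorithms. Even replacing the factor $K$ by $K^{1-\varepsilon}$ would improve the linear ratio known for triplet inconsistency [17].

## 3 Discussion

These results concern polynomial-time approximability. The algorithm uses the ellipsoid method and has large constants, so it does not compete with HUNTRESS in speed. At high error rates, a logarithmic multiple of the optimum may also exceed the cost of a trivial solution.

With an arbitrary pattern of missing entries, we do not approximate the unrestricted optimum. That optimum may spread a mutation over many unobserved cells, and Proposition 1 shows that some restriction is necessary. The output itself need not satisfy the sensitivity condition. A combinatorial algorithm with the same guarantee, and an extension to mutation losses, remain open.

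## 4 Methods

Like the algorithms of [6, 8], ours removes mutations from the top of the tree and recurses on connected components. It removes a whole chain of mutations at once, which keeps the recursion shallow.

The main new ingredient is a pair of inequalities that determine which mutations may be placed on this chain. They rest on the following observation. Suppose one mutation covers nearly all current cells. A second mutation with many calls cannot fit into the remaining cells. If it is present in any of them, it must be an ancestor of the first. Thus the choice between "ancestor" and "different lineage" becomes a directed constraint.

We combine this with three existing tools: spreading constraints [18], Seymour's region growing [14], and the round-or-cut use of the ellipsoid method [19]. Region growing was applied across the levels of a hierarchy in [13]. Pseudocode and proofs are in the Supplementary Materials.

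### 4.1 Notation

Scale the costs to integers. Since $\sigma_j\ge1$, we may assume $K\le n$. Set

$$\kappa=\frac1{16K},\qquad \eta=\frac{\kappa}{76}.$$

The algorithm accounts for its errors by buying *items* of two kinds:

- an *entry* $(j,v)$, at cost $c_{jv}$;
- a *size item* $\langle j,T\rangle$, at cost $2T\mu_j$, for each power of two $T$ with $4K\sigma_j\le T\le n$.

Write $c$ for the vector of item costs. A *length vector* $\ell\ge0$ has one coordinate per item. We write $\ell_{jv}$ for the coordinate of an entry and $z_{jT}$ for that of a size item.

A conflict-free matrix $G$ is *proper* if each $G_j$ is empty or contains at least three quarters of the weight of $S_j$. Its length vector $\ell^G$ is the 0/1 vector with $\ell_{jv}=1$ exactly when $v\in G_j\triangle S_j$, and $z_{jT}=1$ exactly when $|G_j|>T/2$.

**Lemma 1.** *For every conflict-free $G$ there is a proper $G'$ with $c\cdot\ell^{G'}\le16\operatorname{cost}_K(G)$.*

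An inequality is *valid* if it holds at every $\ell$ that satisfies $\ell\ge\ell^G$ for some proper $G$.

### 4.2 Valid inequalities for a subproblem

A *subproblem* consists of a set $A$ of $N$ cells, a set $J$ of mutations, and sets $R_j\subseteq S_j\cap A$ of weight at least $3W_j/4$ for $j\in J$.

Suppose $N\ge2$, and let $T$ be the power of two with $T\le N<2T$. Call $j\in J$ *small* if $4K\sigma_j\le T$, and *large* otherwise. A large mutation has $\sigma_j>2\kappa N$. Hence

$$\text{for large } j,\text{ every subset of } S_j \text{ of weight at least } W_j/2 \text{ has more than } \kappa N \text{ cells.}\tag{1}$$

Define a digraph $D$. Its nodes are the cells of $A$, one node $j$ for each large mutation, and two nodes $j^-,j^+$ for each small mutation. Each arc is labeled by an item and has that item's length.

| Mutation | Arcs | Label |
|---|---|---|
| large $j$ | $v\to j$ for $v\in R_j$ | $(j,v)$ |
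| large $j$ | $j\to v$ for $v\in A\setminus S_j$ | $(j,v)$ |
| small $j$ | $v\to j^-$ and $j^+\to v$ for $v\in R_j$ | $(j,v)$ |
| small $j$ | $j^-\to j^+$ | $\langle j,T\rangle$ |

The digraph has at most $M$ nodes, and each item labels at most two arcs. Let $D_0$ be $D$ without its large nodes.

Let $d$ denote distance in $D$, and let $g(k)$ be the length of a shortest cycle through a large node $k$. For any node $x$, put

$$p(x)=\min_{k\text{ large}}\bigl(d(x,k)+g(k)\bigr),$$

allowing the value $\infty$. For an arc $x\to y$ with label $e$, we have $p(x)\le\ell_e+p(y)$.

Next, form an undirected multigraph on $A$. For each $j\in J$, join every two cells $u,v\in R_j$ by an edge of length

$$\ell_{ju}+\ell_{jv}+\begin{cases}z_{jT}&\text{if } j \text{ is small},\\ p(j)&\text{if } j \text{ is large}.\end{cases}$$

Let $\delta$ be its shortest-path distance, truncated at 1. Define $\delta_0$ in the same way using only small mutations. Then $\delta\le\delta_0$, and $\delta_0$ is the truncated distance between cells in $D_0$.

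**Lemma 2.** *For every subproblem with $N\ge2$, every $u\in A$, and every tree $\mathcal T$ on a nonempty set $B\subseteq A$, the following inequalities are valid:*

$$\sum_{v\in A}\delta_0(u,v)\ge\frac N2,\tag{2}$$

$$\kappa N\sum_{xy\in\mathcal T}\delta(x,y)+\sum_{v\in A}\delta(v,B)\ge\kappa N.\tag{3}$$

*Given one of these inequalities that fails at $\ell$, one can compute in polynomial time a valid linear inequality that fails at $\ell$.*

### 4.3 Rounding a length vector

We need a randomized form of Seymour's decomposition [14], with truncated exponential radii as in [20]. Such directed decompositions appear in [21]. We include a proof because we need the form of bound (c), which can be summed over a recursion.

**Lemma 3 (carving).** *Let $L=\lceil\log\log M\rceil+1$. Given a digraph with $h\le M$ nodes and nonnegative arc lengths, one can sample in polynomial time a partition of its nodes and a set of cut arcs with the following properties.*

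*(a) Every closed walk without cut arcs lies in one part.*

*(b) Any two nodes in one part are within distance $\eta$ in both directions, measured in the input digraph.*

*(c) For an arc of length $l$, let $s$ be the size of the part containing both its ends, or $s=1$ if there is no such part. The arc is cut with probability at most $(9Ll/\eta)\,\mathbb E\log(h/s)$.*

The rounding procedure, Supplementary Algorithm 1, selects the large mutations for which $p$ exceeds a random threshold. It carves once to order these mutations into a chain, and a second time to break up the small mutations. If a resulting component is too big, the call *fails*.

**Lemma 4.** *Supplementary Algorithm 1 runs in polynomial time. If a call fails, one can compute a valid linear inequality that fails at $\ell$. If no call fails, the output is conflict-free and costs at most four times the total cost of the bought items.*

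**Lemma 5.** *There is an explicit integer $\rho=O(K\log M\log(K\log M))$ such that, for every $\ell\ge0$, each item $e$ is bought with probability at most $\rho\,\ell_e$.*

Thus a length vector of small cost either rounds to a good solution or yields a separating inequality. The ellipsoid method turns this alternative into Theorem 1.

## 5 Supplementary Materials

### 5.1 Pseudocode of the rounding procedure

Let $\operatorname{Exp}(\lambda,w)$ be the distribution on $[0,w]$ with density proportional to $e^{-\lambda x}$.

**Supplementary Algorithm 1.** *Input:* a length vector $\ell$. *Output:* a matrix $Y$, or a failed call.

At all times, $R_j$ is the set of $v\in S_j$ whose entry $(j,v)$ has not been bought.

First buy every entry $(j,v)$ with $v\in S_j$ and $\ell_{jv}>\eta$. Set $Y_j=\emptyset$ whenever $R_j$ has weight below $3W_j/4$. Then call SPLIT$(V,J)$, where $J$ contains the other mutations.

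**SPLIT$(A,J)$**

1. If $|A|=1$, set $Y_j=A$ for all $j\in J$ and return.
2. Classify the mutations as small or large, and compute $D,D_0,p,\delta,\delta_0$. These stay fixed during this call.
3. Draw $\xi\sim\operatorname{Exp}(\ln(K+1)/\eta,\ \eta)$. Put $\theta=3\eta-\xi$ and $X=\{x:p(x)>\theta\}$. Buy the label of every arc leaving $X$.
4. Carve $D[X]$ and buy the labels of the cut arcs.
5. Carve each weakly connected component of $D_0$ and buy the labels of the cut arcs.
6. For each $j\in J$, set $Y_j=A$ if its size item was bought. Otherwise set $Y_j=\emptyset$ if $R_j$ now has weight below $3W_j/4$. Obtain $D'$ from $D$ by deleting the nodes of the mutations just assigned and all arcs with bought labels.
7. Let $U$ be the set of large nodes of $D'$ that lie in $X$. Call the unassigned mutations of $J\setminus U$ *remaining*. Join each remaining $j$ to the cells of $R_j$. The connected components, including isolated cells, are the *children*.
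8. Fail, and make no recursive calls, if some child has more than $(1-\kappa/2)N$ cells, or has no large mutation and more than $3N/4$ cells.
9. In $D'$, contract all nodes outside $X$ to one source node, and contract each child inside $X$ to one node. Discard loops. Take a topological order with the source, if present, first. For $j\in U$, let $Y_j$ be the set of cells that precede $j$.
10. Call SPLIT on every child.

### 5.2 Supplementary Proofs

**Proof of Lemma 1.** Empty every column $G_j$ that omits more than a quarter of the weight of $S_j$. The result $G'$ is proper, and its entries cost at most $4\operatorname{cost}(G)$.

If a size item of $j$ has coordinate 1, then $|G_j|>2K\sigma_j$. The powers of two below $2|G_j|$ sum to less than $4|G_j|$. So the size items of $j$ contribute at most

$$8\mu_j|G_j|\le16\mu_j(|G_j|-K\sigma_j).\qquad\square$$

**Proof of Lemma 2.** Both left sides are nondecreasing in $\ell$. It therefore suffices to take $\ell=\ell^G$ with $G$ proper. All finite distances are then integers. The sets $C_j=G_j\cap A$ are pairwise nested or disjoint. We use two facts.

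- If $j$ is small and $z_{jT}=0$, then $|C_j|\le N/2$.
- If $j$ is large and $G_j\ne\emptyset$, then $G_j\cap R_j$ has weight at least $W_j/2$. By (1), $|C_j|>\kappa N$.

We first claim that

$$j\text{ large and }|C_j|>(1-\kappa)N\quad\Longrightarrow\quad p(j)\ge1.\tag{4}$$

Follow a walk of length zero from such a node $j$ to the next large node $k$. Its first arc leads to a cell outside $S_j$ whose entry is unchanged in $G$. That cell is outside $C_j$.

Suppose the walk passes from a cell $v\notin C_j$ through a small mutation $i$ to a cell $v'$. Then $v,v'\in C_i$ and $|C_i|\le N/2<|C_j|$. So $C_i$ is neither a subset nor a superset of $C_j$. The two sets are disjoint, and $v'\notin C_j$.

The walk therefore enters $k$ from a cell of $C_k\setminus C_j$. In particular $G_k\neq\emptyset$, so $|C_k|>\kappa N$ and $C_k$ meets $C_j$. It follows that $C_k\supsetneq C_j$.

The same argument now applies to $k$. The sets of successive large nodes thus increase strictly, and no walk of length zero from $j$ visits a large node twice. This proves (4).

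By (4) and the first fact, each edge of length zero in the multigraph defining $\delta$ lies inside a set $C_j$ of size at most $(1-\kappa)N$. The maximal sets of this kind are disjoint. Since also $1\le(1-\kappa)N$, every class of cells at mutual $\delta$-distance zero has at most $(1-\kappa)N$ members. In the same way, every such class for $\delta_0$ has at most $N/2$ members, which gives (2).

For (3), if some edge of $\mathcal T$ has $\delta$-length 1, the first term is at least $\kappa N$. Otherwise $B$ lies in one class, and at least $\kappa N$ cells have $\delta(v,B)=1$.

Finally, fix the subproblem. As a function of $\ell$, each left side is a minimum of affine functions, obtained by choosing paths, cycles and truncations. Shortest-path computations find one that attains the minimum at a given $\ell$, and its coefficients have polynomial bit length. This affine function is at least the left side everywhere and equals it at $\ell$. Substituting it gives the required linear inequality. $\square$

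The next proofs use one estimate. For $\xi\sim\operatorname{Exp}(\lambda,w)$, real $x$ and $l\ge0$,

$$\Pr[x\le\xi\le x+l]\le\lambda l\left(\Pr[\xi\ge x]+\frac1{e^{\lambda w}-1}\right).\tag{5}$$

For $x\in[0,w]$, the density at $x$ equals $\lambda$ times the parenthesis, and the density is decreasing. For $x<0$, use the density at 0. For $x>w$, the left side is zero.

**Proof of Lemma 3.** Start with a single part, and measure all distances in the input digraph.

Suppose a part $P$ contains nodes $u,v$ with distance from $u$ to $v$ greater than $\eta$. Within $P$, the out-ball of $u$ and the in-ball of $v$ of radius $\eta/2$ are disjoint. One of them has at most $|P|/2$ nodes. Assume it is the out-ball; the other case is the same with arcs reversed.

Let $B(r)$ be the out-ball of $u$ in $P$ of radius $r$, and put $f(r)=\log(|P|/|B(r)|)$. On $[0,\eta/2]$, the function $f$ is nonincreasing with values in $[1,\log M]$. Divide this range into $L$ intervals of length $w=\eta/(2L)$. Since $2^L>\log M$, one interval $[r_0,r_0+w]$ satisfies $f(r_0)\le2f(r_0+w)$.

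Put $f_0=f(r_0)$ and draw $r=r_0+\xi$, where $\xi\sim\operatorname{Exp}(f_0\ln4/w,\ w)$. Split $P$ into $B(r)$ and $P\setminus B(r)$, and cut the arcs from the first set to the second.

Repeat until (b) holds, which takes fewer than $h$ splits. A closed walk inside $P$ that meets both new parts uses a cut arc, so (a) holds by induction.

For (c), fix an arc $x\to y$ of length $l$. Track the potential $\log s$, with $s$ defined from the current partition. Consider a split of a part $P$ containing both ends, and condition on the past. Let $\pi=\Pr[x\in B(r)]$.

- If $x\in B(r)$, the potential drops by at least $f(r_0+w)\ge\max(f_0/2,1)$.
- Otherwise the new value of $s$ is at most $|P|-|B(r_0)|$. The potential drops by at least $-\log(1-2^{-f_0})\ge2^{-f_0}$.

So the expected drop $\Delta$ is at least $\max(\pi f_0/2,\ 2^{-f_0})$.

The arc is cut only if $r$ lies in the interval of length $l$ that starts at the distance from $u$ to $x$. We have $f_0/(4^{f_0}-1)\le2^{-f_0}$ for $f_0\ge1$. By (5), the arc is cut with probability at most

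$$\frac{l\ln4}{w}\bigl(\pi f_0+2^{-f_0}\bigr)\le\frac{3l\ln4}{w}\,\Delta\le\frac{9Ll}{\eta}\,\Delta .$$

The drops add up to $\log(h/s)$. Summing over splits and taking expectations gives (c). $\square$

**Proof of Lemma 4.** By step 6 and the definition of children, every call receives a subproblem in the sense of Section 4.2. A call that recurses has at least two children, so there are fewer than $2n$ calls. This gives the running time.

*Structure of a call.* Call the weakly connected components of $D'\cap D_0$ *blocks*. A block may be a single cell. For a remaining small mutation, $R_j$ is nonempty, the middle arc survives, and the two arcs of each entry survive together. Each block is therefore strongly connected in $D'$. This has two consequences.

**(S1)** A child with a node in $X$ is a single block contained in $X$. Indeed, no arc of $D'$ leaves $X$, so a block that meets $X$ lies in $X$. A remaining large node $j$ is outside $X$, so its surviving arcs $v\to j$ cannot start in that block.

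**(S2)** By Lemma 3(a), each block lies in one part from step 5, and each block inside $X$ lies in one part from step 4. By Lemma 3(b), any two cells of a block satisfy $\delta\le\delta_0\le\eta$.

*Failure gives an inequality.* Let $A'$ be the cell set of a child that causes failure.

If the child has no large mutation, it is a block with $|A'|>3N/4$. For $u\in A'$, the left side of (2) is less than $\eta N+N/4<N/2$. So (2) fails.

Otherwise $|A'|>(1-\kappa/2)N$. Each large mutation $j$ of the child has $p(j)\le3\eta$, and $\ell_{jv}\le\eta$ for $v\in R_j$. Hence $R_j$ has $\delta$-diameter at most $5\eta$. By (1), it has more than $\kappa N$ cells.

Choose a maximal pairwise disjoint family of these sets $R_j$, and let $B$ contain one cell from each. Then $|B|<1/\kappa$. By connectivity, every block of the child meets the set of a large mutation of the child, and that set meets a chosen set. So each $v\in A'$ can be assigned a representative in $B$ at distance at most $\eta+5\eta+5\eta=11\eta$. Assign each cell of $B$ to itself.

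Two cells that share a remaining mutation are within distance $5\eta$, so their representatives are within $27\eta$. Since the child is connected, $B$ has a spanning tree $\mathcal T$ whose edges have $\delta$-length at most $27\eta$. The left side of (3) is then at most

$$27\eta N+11\eta N+|A\setminus A'|<38\eta N+\frac{\kappa N}2=\kappa N.$$

So (3) fails. In both cases Lemma 2 supplies a linear inequality.

*Step 9 is possible.* No arc enters the source. A cycle in the contracted digraph must therefore stay inside $X$. It must contain some $j\in U$, because no arc joins two different blocks. As blocks are strongly connected, the cycle lifts to a closed walk in $D'[X]$ through $j$ and some other node.

By Lemma 3(a) and (b), these two nodes are within distance $\eta$ in both directions. Hence $g(j)\le2\eta$. This contradicts $g(j)\ge p(j)>\theta\ge2\eta$.

*The output is conflict-free.* The sets assigned in one call are $\emptyset$, $A$, or prefixes of the order, so they form a chain. By (S1), each of them is a union of cell sets of children. Every set assigned deeper in the recursion lies inside one child. By induction, all output sets are nested or disjoint.

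*The cost.* Consider the ways in which a column is assigned.

- In step 1, $Y_j=R_j$, so every error is a bought entry.
- In step 9, the surviving arcs into $j$ give $R_j\subseteq Y_j$. The surviving arcs out of $j$ exclude every $v\in A\setminus S_j$ whose entry was not bought. Again every error is a bought entry.
- If $Y_j=A$ in step 6, the omitted calls were bought. The added cells cost at most $N\mu_j\le2T\mu_j$, the cost of the bought size item.
- If $Y_j=\emptyset$ because $R_j$ lost too much weight, the cost $W_j$ is at most four times that of the bought entries of $j$.

Summing over columns completes the proof. $\square$

**Proof of Lemma 5.** Fix an item $e$. The initial purchase contributes at most $\ell_e/\eta$ to the probability.

The calls in which $e$ labels an arc are consecutive along one branch of the recursion. Number them $1,\dots,r$, where $r$ is random. By step 8, $r\le1+32K\ln n$. We use the following observation.

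**(S3)** Suppose $i<r$ and an arc labeled $e$ has its tail in $X$ in call $i$. Then call $i+1$ is made on a block inside $X$ that contains both ends of this arc.

To see this, note that the mutation $j$ of $e$ is remaining in call $i$. If $j$ is large, it is outside $X$, so the arc is not of the form $j\to v$. The arc is thus a middle arc, or it belongs to an entry $(j,v)$ with $v$ still in $R_j$. In either case both ends lie in the child of $j$, and (S1) applies.

*Step 3.* An arc $x\to y$ labeled $e$ leaves $X$ only if $p(x)$ is finite and $p(x)-\ell_e\le\theta<p(x)$. By (5), conditionally on the past, this has probability at most

$$\frac{\ell_e\ln(K+1)}{\eta}\left(\Pr[x\in X]+\frac1K\right).$$

By (S3) and step 8, whenever the tail is in $X$ in a call $i<r$, at most three quarters of the cells pass to call $i+1$. So a tail lies in $X$ in at most $1+\log_{4/3}n$ calls. Also $r/K=O(\log n)$. Summing over calls and over the at most two arcs, step 3 buys $e$ with probability

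$$O\bigl(\ell_e\log(K+1)\log n/\eta\bigr).$$

*Step 4.* Let $h_i$ be the number of nodes of $D$ in call $i$, and put $h_{r+1}=1$. This sequence is nonincreasing, because a large mutation stays large in later calls.

Consider an arc of $D[X]$ labeled $e$ in call $i$. By (S2) and (S3), its value $s$ in Lemma 3(c) is at least $h_{i+1}$. This also holds trivially for $i=r$. Its conditional probability of being cut is therefore at most $9L\ell_e/\eta$ times the conditional expectation of $\log(h_i/h_{i+1})$.

These logarithms are nonnegative, and they sum to at most $\log M$ in every execution. So step 4 buys $e$ with probability at most $18L\ell_e\log M/\eta$.

*Step 5.* The calls in which $e$ labels an arc of $D_0$ form an initial segment of $1,\dots,r$. For these calls, let $h_i$ now be the size of the weak component of $D_0$ containing that arc. Put $h_i=1$ afterwards.

If $e$ labels an arc of $D_0$ in call $i+1$, its component there is contained in a block of call $i$. That block contains both ends of each arc labeled $e$. By (S2), again $h_i\ge s\ge h_{i+1}$. The same summation gives $18L\ell_e\log M/\eta$.

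Since $1/\eta=O(K)$, the total probability is $O\bigl(K\log M\,(\log(K+1)+L)\bigr)\,\ell_e$. $\square$

**Proof of Theorem 1.** Let $\ell^*$ minimize $c\cdot\ell^G$ over proper $G$. Let $\nu$ be the number of items and $C$ their total cost. For a budget $\beta>0$, put $\varepsilon=\min(1,\beta/C)$.

We use the standard guarantee of the ellipsoid method [22]. Suppose each queried point is answered by a linear inequality of polynomial bit length that the point violates. After a number of queries polynomial in $\nu$ and $\log(1/\varepsilon)$, the subset of $[0,2]^\nu$ satisfying all answers has volume less than $\varepsilon^\nu$.

Run the method for this number of queries, answering a query $\ell$ as follows.

- If $\ell\notin[0,2]^\nu$ or $c\cdot\ell>2\beta$, return the violated constraint.
- Otherwise repeat Supplementary Algorithm 1 until a call fails or the output costs at most $16\rho\beta$. In the first case, return the inequality from Lemma 4. In the second, stop and output the matrix.

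By Lemma 5, the bought items cost at most $2\rho\beta$ in expectation. By Markov's inequality and Lemma 4, each repetition ends the loop with probability at least $1/2$. Each random radius or threshold has only polynomially many distinct effects, so finite-precision sampling keeps this probability above $1/3$. Lemma 4 holds for every outcome. The expected time per query is therefore polynomial.

Suppose $\beta\ge c\cdot\ell^*$. Then the cube $\ell^*+[0,\varepsilon]^\nu$ satisfies every answer and has volume $\varepsilon^\nu$. The run must therefore stop with a matrix.

Try the budgets $\beta=2^i/(32\rho)$ for $i=0,1,\dots$ until a matrix is output. Since $c\cdot\ell^*\le C$, polynomially many budgets suffice.

If the first budget succeeds, the output costs at most $1/2$, and hence 0 by integrality. Otherwise the preceding budget did not succeed, so $\beta<2c\cdot\ell^*$. By Lemma 1, for every conflict-free $G$,

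$$\operatorname{cost}(Y)\le32\rho\,c\cdot\ell^*\le512\rho\operatorname{cost}_K(G).\qquad\square$$

**Proof of Corollary 1.** If $G$ flips $i_j$ observed zeros in column $j$, then $|G_j|\le K|S_j|+i_j$. Since $\mu_j\le a$, we get $\operatorname{cost}_K(G)\le2\operatorname{cost}(G)$. Theorem 1 then gives a ratio $\rho'$ of the stated order, independent of $a$ and $b$.

To forbid $1\to0$ flips, take $a=1$ and $b>\rho'nm$. The all-ones matrix costs at most $nm$, so the output costs less than $b$ and makes no such flip. To forbid $0\to1$ flips, exchange the roles of $a$ and $b$ and use the zero matrix. $\square$

**Proof of Corollary 2.** Let $o_j$ be the number of observed entries among the carriers $G_j$. Let $t_j$ be the number of flipped entries in column $j$. Then $|S_j|\ge o_j-t_j$, so

$$\operatorname{cost}_K(G)\le(K+1)t+\sum_j(|G_j|-Ko_j)_+ .$$

By the Chernoff bound, each summand has expectation at most $|G_j|e^{-q|G_j|/8}\le3/q$. Theorem 1 gives

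$$\mathbb E\operatorname{cost}(Y)=O\bigl(q^{-2}(t+m)\log M\log(q^{-1}\log M)\bigr).$$

For a conflict-free matrix $Z$, let $H(Z)$ be its Hamming distance from $G$. Let $H_{\rm obs}(Z)$ count only the observed disagreements. For fixed $Z$, this count is binomial, so

$$\mathbb E\exp\bigl(qH(Z)/2-H_{\rm obs}(Z)\bigr)\le1 .$$

A conflict-free matrix is specified by a parent for each mutation and an attachment node for each cell. There are thus at most $(m+1)^{n+m}$ such matrices. Jensen's inequality gives

$$\mathbb E\max_Z\bigl(qH(Z)/2-H_{\rm obs}(Z)\bigr)\le(n+m)\ln(m+1).$$

Since $H_{\rm obs}(Y)\le\operatorname{cost}(Y)+t$, the claim follows. $\square$

**Proof of Proposition 1.**

1. Take a loopless digraph on a vertex set $Q$, and add a set $P$ of $|Q|$ further cells. For each arc $u\to v$, create a column with 1s on $P\cup\{u\}$, a 0 at $v$, and missing entries elsewhere. Each column has fewer missing entries than calls.

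   Given an order of $Q$, let $Y_{uv}$ consist of $P$ and the vertices up to $u$. The cost is the number of backward arcs. Conversely, in any conflict-free solution the columns of cost zero contain $P$, so they are nested. If $u\to v$ and $v\to w$ both have cost zero, then $Y_{uv}\subsetneq Y_{vw}$. The arcs of cost zero are therefore acyclic, and the others form a feedback arc set of size at most the cost.

2. The reduction of [9, Theorem 1] represents a triplet $xy|z$ by a column with 1s at $x,y$, a 0 at $z$, and missing entries elsewhere. Its proof shows that approximation ratios are preserved. For $K=n$, the penalty in $\operatorname{cost}_K$ vanishes.

3. For a graph $(V,E)$, create a column $\{u,v\}$ for each edge. A hierarchy of Dasgupta cost $F$ gives a solution of cost $F-2|E|$, by assigning each edge its smallest cluster. Conversely, a solution of cost $F'$, together with $V$ and the singletons, gives a hierarchy of Dasgupta cost at most $F'+2|E|$. Adding the nonnegative constant $2|E|$ preserves any approximation ratio. $\square$

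## References

[1] Gusfield, D. Efficient algorithms for inferring evolutionary trees. *Networks* **21**, 19–28 (1991).

[2] Jahn, K., Kuipers, J. & Beerenwinkel, N. Tree inference for single-cell data. *Genome Biology* **17**, 86 (2016).

[3] El-Kebir, M. SPhyR: tumor phylogeny estimation from single-cell sequencing data under loss and error. *Bioinformatics* **34**, i671–i679 (2018).

[4] Malikic, S. *et al.* PhISCS: a combinatorial approach for subperfect tumor phylogeny reconstruction via integrative use of single-cell and bulk sequencing data. *Genome Research* **29**, 1860–1877 (2019).

[5] Wu, Y. Accurate and efficient cell lineage tree inference from noisy single cell data: the maximum likelihood perfect phylogeny approach. *Bioinformatics* **36**, 742–750 (2020).

[6] Kızılkale, C. *et al.* Fast intratumor heterogeneity inference from single-cell sequencing data. *Nature Computational Science* **2**(9) (2022). doi:10.1038/s43588-022-00298-x.

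[7] Chen, D., Eulenstein, O., Fernández-Baca, D. & Sanderson, M. Minimum-flip supertrees: complexity and algorithms. *IEEE/ACM Transactions on Computational Biology and Bioinformatics* **3**, 165–173 (2006).

[8] Pe'er, I., Pupko, T., Shamir, R. & Sharan, R. Incomplete directed perfect phylogeny. *SIAM Journal on Computing* **33**, 590–607 (2004).

[9] Böcker, S., Bui, Q. B. A., Nicolas, F. & Truss, A. Intractability of the minimum-flip supertree problem and its variants. arXiv:1112.4536 (2011).

[10] Chester, A., Dondi, R. & Wirth, A. Resolving rooted triplet inconsistency by dissolving multigraphs. In *TAMC* (2013).

[11] Dasgupta, S. A cost function for similarity-based hierarchical clustering. In *STOC*, 118–127 (2016).

[12] Charikar, M. & Chatziafratis, V. Approximate hierarchical clustering via sparsest cut and spreading metrics. In *SODA* (2017). arXiv:1609.09548.

[13] Cohen-Addad, V., Fan, C., Lee, E. & de Mesmay, A. Fitting metrics and ultrametrics with minimum disagreements. In *FOCS* (2022).

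[14] Seymour, P. D. Packing directed circuits fractionally. *Combinatorica* **15**, 281–288 (1995).

[15] Even, G., Naor, J., Schieber, B. & Sudan, M. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* **20**, 151–174 (1998).

[16] Guruswami, V., Manokaran, R. & Raghavendra, P. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. In *FOCS* (2008).

[17] Byrka, J., Guillemot, S. & Jansson, J. New results on optimizing rooted triplets consistency. *Discrete Applied Mathematics* **158**, 1136–1147 (2010).

[18] Even, G., Naor, J., Rao, S. & Schieber, B. Divide-and-conquer approximation algorithms via spreading metrics. *Journal of the ACM* **47**, 585–616 (2000).

[19] Carr, R. D., Fleischer, L. K., Leung, V. J. & Phillips, C. A. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA* (2000).

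[20] Bartal, Y. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS* (1996).

[21] Bringmann, K., Fischer, N., Haeupler, B. & Latypov, R. Near-optimal directed low-diameter decompositions. In *ICALP* (2025).

[22] Grötschel, M., Lovász, L. & Schrijver, A. *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).
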